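# Least squares for multi-regime threshold models without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation of all drift parameters of a discretely observed threshold Ornstein–Uhlenbeck process, including the thresholds and their number. We show that an order property can replace ergodicity in the finite-sample analysis. With high probability, the first $n$ states of any time-homogeneous, stochastically monotone Markov chain on the line can be given order-preserving labels as they arrive, from a set of size polynomial in $n$. For conditionally sub-Gaussian errors, this yields a Dvoretzky–Kiefer–Wolfowitz inequality for the marked empirical process. It also yields an in-sample oracle inequality for unconstrained piecewise affine least squares with $m$ regimes, with a remainder of order $m\log n$. The constants are absolute, and both bounds fail if monotonicity or time-homogeneity is dropped. They apply, at every mesh size, to every well-posed, non-exploding scalar diffusion with locally bounded drift and bounded diffusion coefficient. Finally, suppose that a threshold Ornstein–Uhlenbeck process is mean-reverting in its outer regimes and that its drift jumps at each threshold. If $nh^2\to0$ and $nh/\log^2 n\to\infty$, where $h$ is the mesh size, a penalized estimator recovers the regimes, and its coefficients have the same normal limit as with known thresholds.

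## 1 Introduction

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions and an $\{\mathcal F_t\}$-Brownian motion $W$. We consider the equation

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=x_0. \tag{1.1}
$$

The threshold Ornstein–Uhlenbeck (OU) process with $m$ regimes is the case

$$
b(x)=\sum_{j=1}^m(\beta_j-\alpha_jx)\mathbf 1_{\{\theta_{j-1}\le x<\theta_j\}},\qquad 
\sigma(x)=\sum_{j=1}^m\sigma_j\mathbf 1_{\{\theta_{j-1}\le x<\theta_j\}}, \tag{1.2}
$$

with $-\infty=\theta_0<\dots<\theta_m=\infty$ and $\sigma_j>0$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=kh$, and we put $T=nh$.

Han and Zhang (2024) study the least squares estimator (LSE) of $\alpha_j$ and $\beta_j$ when the thresholds are known and $\alpha_1,\alpha_m>0$, so that $X$ is ergodic. They leave open the LSE of all parameters, thresholds included. Their application to U.S. treasury rates shows that more is needed. The number of regimes is unknown there, and the fitted $\alpha_1$ for the one-year rate is $-0.005$, outside the ergodic range. Our aim is a theory of the joint discrete-sample LSE that does not depend on the long-run behavior of the process.

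For ergodic models, Chan (1993) treats the threshold LSE in autoregressions, while Kutoyants (2012) and Su and Chan (2015) estimate thresholds of diffusions. Comte, Genon-Catalot and Rozenholc (2007) obtain oracle inequalities for penalized least squares under stationarity and mixing. With a known threshold, Mazzonetto and Pigato (2024) study the discretely observed threshold OU process, and Lejay and Pigato (2020) cover non-ergodic piecewise constant drifts. Other non-ergodic threshold models have been analyzed one at a time; see Gao, Tjøstheim and Yin (2013), Brutsche, Hahn and Rohde (2026), and Chen and Stengos (2026).

The central object for unknown thresholds is the marked empirical process

$$
\theta\longmapsto\sum_{k<n}\mathbf 1_{\{Z_k\le\theta\}}\,\xi_k, \tag{1.3}
$$

where $Z_k$ is the current state and $\xi_k$ is the next error. For each $\theta$ this is a martingale of size at most of order $\sqrt n$. Its supremum can nevertheless be of order $n$, because the errors determine where later states fall (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015).

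General uniform bounds therefore restrict the law of the design. Koul and Stute (1999) use ergodicity, as do van der Vaart and van Zanten (2005) and Aeckerle-Willems and Strauch (2021) in continuous time. Block, Rakhlin and Shetty (2024) require conditional densities that are bounded with respect to one probability measure. Sart (2014) avoids mixing in transition density estimation by working with a prescribed countable family of partitions.

We show that stochastic monotonicity and time-homogeneity suffice. Sampled scalar diffusions have both properties automatically. Our results are the following.

- The states of such a chain can be labelled online, in the correct order, with polynomially many labels (Theorem 1).
- For conditionally sub-Gaussian errors, the supremum of (1.3) is of order $\sqrt n$ with a Gaussian tail, uniformly over all such chains (Theorem 2).
- For the same errors, the joint LSE satisfies the in-sample oracle inequality of fixed-design regression. No constraint is put on the coefficients, the thresholds, or the number of observations per regime (Theorems 3 and 4).
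- When $\alpha_1,\alpha_m>0$ and the drift jumps at each threshold, the normal limit of Han and Zhang (2024) persists with unknown thresholds and unknown $m$, provided $nh^2\to0$ and $nh/\log^2n\to\infty$ (Theorem 5).

The new step is a splitting rule based on the oscillation of the resolvent (Proposition 4). The passage from a small family of adapted approximations to uniform bounds follows the sequential covering method of Rakhlin, Sridharan and Tewari (2015) and its stochastic version in Wu et al. (2023). The penalization argument is of the type used by Birgé and Massart (2001).

Section 2 gives the hypotheses and some martingale inequalities. Section 3 constructs the labels and bounds (1.3), and Section 4 studies the LSE. Section 5 contains counterexamples and applications. Section 6 discusses the limits of the results.

## 2 Preliminaries

We always take $n\ge2$ and $\eta\in(0,1)$. Sums over $k$ run from $0$ to $n-1$ unless indicated otherwise, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. Intervals may be open, closed, half-open, unbounded or single points. Except in Section 4.3, $C$ denotes an absolute constant that may change from line to line.

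Let $\{\mathcal G_k\}_{k\ge0}$ be a filtration.

**Hypothesis 1.** The adapted sequence $\{Z_k\}_{k\ge0}$ takes values in an interval $S\subset\mathbb R$, and $\mathbb P(Z_{k+1}\in\cdot\mid\mathcal G_k)=P(Z_k,\cdot)$ for one Markov kernel $P$ on $S$. For every $y$, the function $x\mapsto P(x,(y,\infty))$ is nondecreasing.

**Hypothesis 2.** Each $\xi_k$ is $\mathcal G_{k+1}$-measurable, and for some $s>0$,

$$
\mathbb E[e^{u\xi_k}\mid\mathcal G_k]\le e^{u^2s^2/2},\qquad u\in\mathbb R.
$$

**Remark 1.** Hypothesis 1 is stochastic monotonicity in the sense of Daley (1968). Equivalently, $P$ preserves bounded nondecreasing functions, so every power of $P$ is monotone too. The hypothesis holds if $Z_{k+1}=\psi(Z_k,U_{k+1})$ with i.i.d. innovations and $\psi$ nondecreasing in its first argument. Examples are random walks and first-order autoregressions with a nondecreasing regression function. The law of $Z_0$ is arbitrary, and $\xi_k$ may be the innovation that produces $Z_{k+1}$.

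We call (1.1) *well posed* if $b$ and $\sigma$ are Borel and locally bounded and, from each starting point, there is a weak solution defined for all $t\ge0$ and unique in law. The model (1.2) is well posed for all parameter values, by Theorem 5.5.15 of Karatzas and Shreve (1991) and linear growth. The next fact is classical.

**Proposition 1.** *If (1.1) is well posed, then for every $h>0$ the sequence $Z_k=X_{t_k}$ satisfies Hypothesis 1 with $\mathcal G_k=\mathcal F_{t_k}$.*

**Proof of Proposition 1.** Well-posedness gives the time-homogeneous Markov property (Kallenberg, 2002, Chapter 21). Take independent solutions started at $x<y$. Follow the one from $y$ until the two meet, and the one from $x$ afterwards. The result is a weak solution from $y$, and by continuity it never lies below the solution from $x$. Uniqueness in law gives the monotonicity. $\square$

We use two known inequalities. The first follows from the maximal inequality for the exponential supermartingale. The second is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), which rests on the method of mixtures of de la Peña, Klass and Lai (2004).

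**Proposition 2.** *Assume Hypothesis 2.*

*(1) If $w_k\in\mathbb R$ is $\mathcal G_k$-measurable and $N,y>0$, then*

$$
\mathbb P\Big(\max_{t\le n}\Big|\sum_{k<t}w_k\xi_k\Big|>s\sqrt{2Ny},\ \ \|w\|^2\le N\Big)\le2e^{-y}.
$$

*(2) Let $x_k\in\mathbb R^2$ be $\mathcal G_k$-measurable, and put $V=\mathrm{Id}+\sum_kx_kx_k^\top$ and $M=\sum_kx_k\xi_k$. With probability at least $1-\eta$,*

$$
M^\top V^{-1}M\le s^2\big(\log\det V+2\log(1/\eta)\big).
$$

The determinant depends on the size of the regressors, which we cannot control. Chen et al. (2026) remove this dependence for one regressor and show that it cannot be removed in general for two. We need the case of one regressor and an intercept.

**Proposition 3.** *Assume Hypothesis 2, and let $Z_k\in\mathbb R$ and $e_k\in\{0,1\}$ be $\mathcal G_k$-measurable. With probability at least $1-\eta$, every affine function $g$ satisfies*

$$
\Big|\sum_ke_kg(Z_k)\xi_k\Big|\le Cs\sqrt{\log(n/\eta)}\,\Big(\sum_ke_kg(Z_k)^2\Big)^{1/2}.
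$$

**Proof of Proposition 3.** For each deterministic pair $0\le i\le j<n$, define the adapted vectors

$$
x_k=e_k\Big(1,\ \mathbf 1_{\{k\ge j\}}\frac{Z_k-Z_i}{Z_j-Z_i}\Big)^\top,
$$

where the ratio is zero if $Z_j=Z_i$. Apply Proposition 2(2) to each pair at level $\eta/(2n^2)$. With probability at least $1-\eta$, all these bounds hold and also $\max_k|\xi_k|\le s\sqrt{2\log(4n/\eta)}$. We work on this event and may assume that some $e_k$ equals one.

Let $i$ be the first index with $e_i=1$, and put $\Delta=\max_ke_k|Z_k-Z_i|$. Let $j$ be the first index with $e_j=1$ and $|Z_j-Z_i|\ge\Delta/n$. For this pair, $|x_k|^2\le1+n^2$, so $\log\det V\le C\log n$.

Given $g$, write $H^2=\sum_ke_kg(Z_k)^2$ and $\gamma=(g(Z_i),\,g(Z_j)-g(Z_i))^\top$. Then

$$
e_kg(Z_k)=\gamma^\top x_k+r_k,\qquad r_k=e_k\mathbf 1_{\{k<j\}}\big(g(Z_k)-g(Z_i)\big).
$$

We have $|r_k|\le|g'|\Delta/n\le2H/n$ and $|\gamma|^2\le5H^2$. Hence $\gamma^\top V\gamma\le5H^2+(H+\|r\|)^2\le14H^2$. By the Cauchy–Schwarz inequality,

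$$
\Big|\sum_ke_kg(Z_k)\xi_k\Big|\le\sqrt{14}\,H\,(M^\top V^{-1}M)^{1/2}+2H\max_k|\xi_k|,
$$

which gives the claim. $\square$

## 3 Uniform bounds over the thresholds

The rank of $Z_k$ in the sample is not known at time $k$, so ranks cannot serve as martingale weights. In the first subsection we construct adapted substitutes for them. In the second we use these to bound (1.3). Hypothesis 1 is in force throughout the section.

### 3.1 Label the observations as they arrive

Put $\rho=1-1/n$, so that $\rho^k\ge e^{-1}$ for $k<n$. Define

$$
G(x,B)=\sum_{t\ge0}\rho^tP^t(x,B),\qquad R(x,y)=G(x,(-\infty,y]),\qquad R(x,y-)=G(x,(-\infty,y)).
$$

The measure $G(x,\cdot)$ has mass $n$. Both $R(x,y)$ and $R(x,y-)$ are nonincreasing in $x$ and nondecreasing in $y$. For a nonempty interval $I\subset S$, set

$$
u(I)=\sup_{x,y\in I}R(x,y),\qquad l(I)=\inf_{x,y\in I}R(x,y-),\qquad Q(I)=u(I)-l(I).
$$

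The quantity $Q(I)$ is nondecreasing in $I$. For every $z\in S$,

$$
G(z,I)=\sup_{y\in I}R(z,y)-\inf_{y\in I}R(z,y-). \tag{3.1}
$$

Consequently,

$$
1\le G(z,I)\le Q(I)\le n,\qquad z\in I. \tag{3.2}
$$

Write $\tau(I)=\inf\{k\ge0:Z_k\in I\}$ and $\rho^\infty=0$, and let $\mathbb E_x$ refer to the chain started at $x$. Call an interval *proper* if it has more than one point.

The next proposition splits an interval so that each proper piece either has a smaller value of $Q$ or is hard to reach.

**Proposition 4.** *Let $I\subset S$ be an interval and $x\in I$. There is a partition of $I$ into eleven intervals, some possibly empty, such that*

$$
\sum_{I'\text{ a proper piece}}\mathbb E_x\big[\rho^{\tau(I')}\big]\,Q(I')^{18}\le\tfrac34\,Q(I)^{18}. \tag{3.3}
$$

**Proof of Proposition 4.** Write $u,l,Q$ for the values at $I$. Empty sets are ignored below. One piece is $\{x\}$. To split $I_+=I\cap(x,\infty)$, put

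$$
I_1=\{y\in I_+:R(x,y)\le u-Q/6\},\qquad J=\{y\in I_+:R(x,y-)>u-Q/6\}.
$$

These are disjoint initial and final segments of $I_+$. At most one point of $I_+$ lies in neither, because $R(x,y)\le R(x,y'-)$ for $y<y'$. That point forms a piece by itself.

For $z,y\in I_1$, monotonicity gives $R(z,y)\le R(x,y)\le u-Q/6$. Thus $Q(I_1)\le5Q/6$. Also, by (3.1),

$$
G(x,J)\le Q/6. \tag{3.4}
$$

We next split $J$. The functions

$$
R_+(z)=\sup_{y\in J}R(z,y),\qquad R_-(z)=\inf_{y\in J}R(z,y-)
$$

are nonincreasing, so the following sets are intervals:

$$
\begin{aligned}
I_2&=\{z\in J:R_-(z)\ge l+Q/6\},\\
I_3&=\{z\in J\setminus I_2:R_+(z)\le u-Q/6\},\\
I_4&=J\setminus(I_2\cup I_3).
\end{aligned}
$$

By construction, $l(I_2)\ge l+Q/6$ and $u(I_3)\le u-Q/6$. Hence $Q(I_2)$ and $Q(I_3)$ are at most $5Q/6$.

For $z\in I_4$, Eq. (3.1) gives $G(z,J)=R_+(z)-R_-(z)\ge2Q/3$. The strong Markov property and (3.4) now imply

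$$
\frac Q6\ge G(x,J)\ge\mathbb E_x\big[\rho^{\tau(I_4)}G(Z_{\tau(I_4)},J)\big]\ge\frac{2Q}3\,\mathbb E_x\big[\rho^{\tau(I_4)}\big].
$$

Therefore $\mathbb E_x[\rho^{\tau(I_4)}]\le1/4$.

This splits $I_+$ into five pieces. Reflection of the state space preserves Hypothesis 1 and $Q$, so $I\cap(-\infty,x)$ can be split in the same way. The left side of (3.3) is then at most $\{6(5/6)^{18}+2\cdot\frac14\}Q^{18}$, and $6(5/6)^{18}<1/4$. $\square$

The function $R$ is jointly Borel and monotone in each variable, so the suprema and infima above are limits along monotone sequences. The pieces, coded by their endpoints and by which endpoints they contain, therefore depend measurably on $(I,x)$.

Iterating the split along the path gives our main result.

**Theorem 1.** *Assume Hypothesis 1. For every integer $d\ge0$ there are $\mathcal G_k$-measurable labels $A_k^{(d)}\in\{1,\dots,11^d\}$, $k<n$, such that $Z_k\le Z_{k'}$ implies $A_k^{(d)}\le A_{k'}^{(d)}$, with the following properties.*

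*(1) Group the indices $k<n$ by label. Let $D_d$ be the largest size of a group whose states are not all equal, with $D_d=0$ if there is no such group. Then*

$$
\mathbb E\,D_d^{18}\le K(3/4)^d\,n^{18},\qquad K=18!\,e^{19}. \tag{3.5}
$$

*(2) If $d\ge\log(Kn^{18}/\eta)/\log(4/3)$, then with probability at least $1-\eta$,*

$$
Z_k<Z_{k'}\iff A_k^{(d)}<A_{k'}^{(d)}\qquad\text{for all }k,k'<n.
$$

**Proof of Theorem 1.** We define random intervals $I_v$, indexed by finite words $v$ over $\{1,\dots,11\}$. Start with $I_\varnothing=S$ and write $\tau_v=\tau(I_v)$. If $\tau_v<\infty$, split $I_v$ by Proposition 4 with $x=Z_{\tau_v}$, and call the pieces $I_{v1},\dots,I_{v11}$ from left to right. If $\tau_v=\infty$, let all its children be empty.

A child is contained in its parent, so $\tau_{vi}\ge\tau_v$. By induction on the length of $v$, the time $\tau_v$ is a stopping time, and on $\{\tau_v\le k\}$ the interval $I_v$ and its children are $\mathcal G_k$-measurable. Indeed, this property for $v$ gives

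$$
\{Z_k\in I_{vi}\}=\{\tau_v\le k\}\cap\{Z_k\in I_{vi}\}\in\mathcal G_k,
$$

from which the property for $vi$ follows.

Each $Z_k$ lies in exactly one $I_v$ with $|v|=d$. Let $A_k^{(d)}$ be the lexicographic rank of that word. These labels are adapted and respect the order of the states.

Consider the potential

$$
\Phi_d=\sum_{|v|=d,\ I_v\text{ proper}}\rho^{\tau_v}Q(I_v)^{18}.
$$

Only a proper interval has proper children. Conditioning on $\mathcal G_{\tau_v}$ and using (3.3), we obtain $\mathbb E\Phi_{d+1}\le\frac34\mathbb E\Phi_d$. Hence

$$
\mathbb E\Phi_d\le(3/4)^dn^{18}. \tag{3.6}
$$

Let $N_v=\sum_k\mathbf 1_{\{Z_k\in I_v\}}$. By (3.2), $\sum_{t<n}P^t(z,I)\le eQ(I)$ whenever $z\in I$. As in Kac's moment formula, bound $N_v^{18}$ by

$$
18!\sum_{k_1\le\dots\le k_{18}<n}\ \prod_{i=1}^{18}\mathbf 1_{\{Z_{k_i}\in I_v\}}
$$

and condition successively. This gives

$$
\mathbb E[N_v^{18}\mid\mathcal G_{\tau_v}]\le18!\,(eQ(I_v))^{18}\mathbf 1_{\{\tau_v<n\}}\le K\rho^{\tau_v}Q(I_v)^{18}.
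$$

A group with two different states corresponds to a proper interval. Summing over the proper $I_v$ with $|v|=d$ and using (3.6) proves (1).

For $d$ as in (2), Eq. (3.5) gives $\mathbb P(D_d\ge1)\le\eta$. When $D_d=0$, different states have different labels, which proves (2). $\square$

### 3.2 Bound the marked empirical process

The geometric decay in (3.5) allows chaining without a logarithmic loss.

**Theorem 2.** *Under Hypotheses 1 and 2, with probability at least $1-\eta$,*

$$
\max_{t\le n}\ \sup_{\theta\in\mathbb R}\Big|\sum_{k<t}\mathbf 1_{\{Z_k\le\theta\}}\xi_k\Big|\le Cs\sqrt{n\log(2/\eta)}.
$$

**Proof of Theorem 2.** For $d\ge1$, let $\mathcal E_d$ be the family of adapted sequences $k\mapsto\mathbf 1\{A_k^{(d)}\le a\}$, indexed by $a=0,\dots,11^d$. It has at most $12^d$ members.

Given $\theta$, let $e^{(d)}$ be the member with $a=\max\{A_k^{(d)}:Z_k\le\theta\}$, where $\max\varnothing=0$. It can differ from $\mathbf 1_{\{Z_k\le\theta\}}$ only in the group with label $a$, and only if this group has states on both sides of $\theta$. So the two sequences differ in at most $D_d$ places.

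Put $x=\log(13/\eta)$ and $q=(7/8)^{1/18}$. Let $d_0$ be the least integer with $K(3/4)^{d_0}\le e^{-x}$, so that $1\le d_0\le Cx$. By (3.5),

$$
\mathbb P(D_{d_0+j}>nq^j)\le e^{-x}(6/7)^j,\qquad j\ge0.
$$

Thus, outside an event of probability $7e^{-x}$, two facts hold for every $\theta$. First, $\|e^{(d_0+j+1)}-e^{(d_0+j)}\|^2\le2nq^j$ for all $j$. Second, $e_k^{(d)}=\mathbf 1_{\{Z_k\le\theta\}}$ for all $k<n$ and all large $d$.

Apply Proposition 2(1) to each member of $\mathcal E_{d_0}$, with $N=n$ and $y=x+d_0\log12$. Apply it also to each difference between a member of $\mathcal E_{d_0+j+1}$ and a member of $\mathcal E_{d_0+j}$, with

$$
N=2nq^j,\qquad y_j=x+j+2(d_0+j+1)\log12.
$$

The exceptional events have total probability at most $2e^{-x}+2e^{-x}\sum_{j\ge0}e^{-j}\le6e^{-x}$. Telescoping in $d$, we conclude that with probability at least $1-13e^{-x}=1-\eta$, the quantity in the theorem is at most

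$$
s\sqrt{2ny}+\sum_{j\ge0}s\sqrt{4nq^jy_j}\le Cs\sqrt{nx}.\qquad\square
$$

## 4 The LSE based on discrete sampling

Let $\mathcal P_m$ be the set of all functions of the form of $b$ in (1.2), with arbitrary coefficients and thresholds. Then $\mathcal P_m\subset\mathcal P_{m+1}$, and the difference of a member of $\mathcal P_m$ and a member of $\mathcal P_{m'}$ lies in $\mathcal P_{m+m'}$. We treat general monotone chains first, then sampled diffusions, and finally the ergodic threshold OU process.

### 4.1 Estimate a regression function for a monotone chain

Suppose that we observe $Z_k$ and $Y_k=\mu_k+\xi_k$ for $k<n$. The $\mu_k$ are arbitrary random variables and need not be adapted. We identify a function $f$ with the vector $(f(Z_k))_{k<n}$. For $\lambda>0$, choose any

$$
\hat f_m\in\operatorname*{argmin}_{f\in\mathcal P_m}\|Y-f\|^2,\qquad 
\hat m\in\operatorname*{argmin}_{m\ge1}\big\{\|Y-\hat f_m\|^2+\lambda m\big\}.
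$$

The minima exist, since the sample can be divided into regimes in only finitely many ways. Put $\Delta_m=\min_{f\in\mathcal P_m}\|f-\mu\|$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Assume Hypotheses 1 and 2, and put $\kappa^2=C_0s^2\log(n/\eta)$. With probability at least $1-\eta$, all the statements below hold simultaneously.*

*(1) For every interval $J$ and every affine function $g$,*

$$
\Big|\sum_kg(Z_k)\mathbf 1_{\{Z_k\in J\}}\xi_k\Big|\le\kappa\,\|g\mathbf 1_J\|.
$$

*(2) For every $m\ge1$,*

$$
\|\hat f_m-\mu\|\le\Delta_m+\kappa\sqrt{8m}.
$$

*(3) For every $\lambda\ge8\kappa^2$,*

$$
\|\hat f_{\hat m}-\mu\|^2+\lambda\hat m\le3\min_{m\ge1}\{\Delta_m^2+\lambda m\}.
$$

*Moreover, $\hat m\le m$ whenever $\lambda>2\Delta_m^2+12\kappa^2m$.*

**Proof of Theorem 3.** Use Theorem 1(2) at level $\eta/2$ with the least admissible $d$, so that $d\le C\log(n/\eta)$. On the resulting event, every nonempty set $\{k<n:Z_k\in J\}$ equals $\{k<n:a\le A_k^{(d)}\le a'\}$ for some pair of labels $a,a'$. For each deterministic pair, apply Proposition 3 to

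$$
e_k=\mathbf 1\{a\le A_k^{(d)}\le a'\}
$$

at level $\eta/(2\cdot11^{2d})$. A union bound proves (1).

Summing (1) over regimes and using the Cauchy–Schwarz inequality, we obtain

$$
|\langle f,\xi\rangle|\le\kappa\sqrt m\,\|f\|\qquad\text{for all }m\ge1,\ f\in\mathcal P_m. \tag{4.1}
$$

Let $f\in\mathcal P_m$ attain $\Delta_m$, and put $a=\|\hat f_m-\mu\|$. The definition of $\hat f_m$ and (4.1) give

$$
a^2-\Delta_m^2\le2\langle\hat f_m-f,\xi\rangle\le2\kappa\sqrt{2m}\,(a+\Delta_m).
$$

This proves (2).

Now put $a=\|\hat f_{\hat m}-\mu\|$. In the same way,

$$
\begin{aligned}
a^2+\lambda\hat m&\le\Delta_m^2+\lambda m+2\kappa\sqrt{m+\hat m}\,(a+\Delta_m)\\
&\le\Delta_m^2+\lambda m+\tfrac12(a^2+\Delta_m^2)+4\kappa^2(m+\hat m).
\end{aligned}
$$

Hence

$$
\tfrac12a^2+(\lambda-4\kappa^2)\hat m\le\tfrac32\Delta_m^2+(\lambda+4\kappa^2)m.
$$

Since $4\kappa^2\le\lambda/2$, the first claim in (3) follows. If $\hat m\ge m+1$, the last display forces $\lambda\le\frac32\Delta_m^2+4\kappa^2(2m+1)$. This proves the second claim. $\square$

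**Remark 2.** The sequence $Z_k=k$ satisfies Hypothesis 1, so Theorem 3 contains Gaussian regression with a fixed design. In that problem the minimax squared error over piecewise constant signals with $m\ge3$ pieces is of order $s^2m\log(en/m)$ (Gao, Han and Zhang, 2020). The order $m\log n$ is therefore the right one when $3\le m\le n^{1-c}$, for any fixed $c>0$.

### 4.2 Estimate the drift for arbitrary parameters

For the diffusion (1.1), consider the contrast

$$
\Lambda_n(f)=\frac1h\sum_k\big(X_{t_{k+1}}-X_{t_k}-hf(X_{t_k})\big)^2.
$$

Up to normalization, this is the discrete contrast of Han and Zhang (2024). Let $\hat b_m$ minimize it over $\mathcal P_m$, and let $\hat m$ minimize $\Lambda_n(\hat b_m)+\lambda m$. Write

$$
\|\cdot\|_h=\sqrt h\,\|\cdot\|,\qquad \bar b_k=\frac1h\int_{t_k}^{t_{k+1}}b(X_t)\,\mathrm dt.
$$

Thus $\|\bar b-b\|_h$ is the discretization error along the observed path.

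In the model (1.2), let $\delta_j=b(\theta_j)-b(\theta_j-)$. Call $\varepsilon>0$ *admissible at* $\theta_j$ if

$$
4\varepsilon\le\theta_j-\theta_{j-1},\qquad\varepsilon\le\theta_{j+1}-\theta_j,\qquad|\alpha_{j+1}-\alpha_j|\,\varepsilon\le|\delta_j|/2.
$$

Let $O_j(\varepsilon)$ be the smallest of the occupation times $h\sum_k\mathbf 1_{\{X_{t_k}\in J\}}$ of the three intervals

$$
[\theta_j-4\varepsilon,\theta_j-3\varepsilon),\qquad[\theta_j-\varepsilon,\theta_j),\qquad[\theta_j,\theta_j+\varepsilon). \tag{4.2}
$$

The next theorem puts no condition on $h$, on $x_0$, or on the long-run behavior of $X$.

**Theorem 4.** *Let (1.1) be well posed with $|\sigma|\le\bar\sigma$, and put $\kappa^2=C_0\bar\sigma^2\log(n/\eta)$. Each of the following statements holds with probability at least $1-\eta$.*

*(1) For all $m\ge1$ and all $\lambda\ge8\kappa^2$,*

$$
\|\hat b_m-\bar b\|_h\le\min_{f\in\mathcal P_m}\|f-\bar b\|_h+\kappa\sqrt{8m},\qquad
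\|\hat b_{\hat m}-\bar b\|_h^2\le3\min_{f\in\mathcal P_m}\|f-\bar b\|_h^2+3\lambda m.
$$

*(2) In the model (1.2), with any real $\alpha_j$ and $\beta_j$,*

$$
\|\hat b_m-b\|_h\le E_n:=2\|\bar b-b\|_h+\kappa\sqrt{8m}.
$$

*Furthermore, $\hat b_m$ has a threshold within $4\varepsilon$ of $\theta_j$ whenever $\varepsilon$ is admissible at $\theta_j$ and $\delta_j^2O_j(\varepsilon)>64E_n^2$.*

*(3) If $b(x)=\beta-\alpha x$ with $\alpha\ge0$, and $\lambda>12\kappa^2$, then $\hat m=1$.*

**Proof of Theorem 4.** Take $Z_k=X_{t_k}$ and

$$
Y_k=\frac{X_{t_{k+1}}-X_{t_k}}{\sqrt h},\qquad\mu_k=\sqrt h\,\bar b_k,\qquad\xi_k=\frac1{\sqrt h}\int_{t_k}^{t_{k+1}}\sigma(X_t)\,\mathrm dW_t. \tag{4.3}
$$

Proposition 1 gives Hypothesis 1, and the exponential supermartingale gives Hypothesis 2 with $s=\bar\sigma$. Since $\Lambda_n(f)=\|Y-\sqrt hf\|^2$, Theorem 3 proves (1). The triangle inequality then gives the first claim in (2).

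For the second claim, we show that

$$
\|f-b\|_h^2\ge\delta_j^2O_j(\varepsilon)/64\quad\text{if $f$ is affine on }[\theta_j-4\varepsilon,\theta_j+\varepsilon). \tag{4.4}
$$

Put $g=b-f$, and take any points $x_1,x_2,x_3$ in the three intervals (4.2), respectively. The number $w=(x_3-x_2)/(x_2-x_1)$ lies in $[0,1]$, and

$$
g(x_3)-(1+w)g(x_2)+wg(x_1)=\delta_j-(\alpha_{j+1}-\alpha_j)(x_3-\theta_j).
$$

The right side has modulus at least $|\delta_j|/2$, so $\max_i|g(x_i)|\ge|\delta_j|/8$. As the three points are arbitrary, $|g|\ge|\delta_j|/8$ on the whole of one of the intervals. This proves (4.4), and (2) follows.

In case (3), variation of constants gives

$$
Y_k=\sqrt h\,f(X_{t_k})+\frac1{\sqrt h}\int_{t_k}^{t_{k+1}}e^{-\alpha(t_{k+1}-t)}\sigma(X_t)\,\mathrm dW_t
$$

for an affine function $f$. The last term again satisfies Hypothesis 2 with $s=\bar\sigma$. For this decomposition $\Delta_1=0$, and Theorem 3(3) applies. $\square$

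### 4.3 Estimate $\alpha_j$, $\beta_j$, $\theta_j$ and $m$ in the ergodic case

We now fix the parameters in (1.2) and let $h=h_n$. In this subsection constants may depend on the parameters and on $x_0$. Put

$$
r_n=\sqrt h+\frac{\log n}T.
$$

**Hypothesis 3.** We have $\alpha_1,\alpha_m>0$ and $\delta_j\ne0$ for $1\le j<m$. Moreover $r_n\to0$, and the penalty satisfies $\lambda_n/(Tr_n)\to\infty$ and $\lambda_n/T\to0$.

One possible penalty is $\lambda_n=T\sqrt{r_n}$, which involves no unknown quantity. Under Hypothesis 3 the process is ergodic, and its invariant law $\pi$ has density proportional to $\sigma(x)^{-2}\exp(\int_0^x2b/\sigma^2)$. Write

$$
w(x)=(-x,1)^\top,\qquad\gamma_j=(\alpha_j,\beta_j)^\top,\qquad J_j=[\theta_{j-1},\theta_j),\qquad\Gamma_j=\int_{J_j}ww^\top\mathrm d\pi.
$$

Let $\hat\gamma_j$ and $\hat\theta_j$ be the parameters of $\hat b_m$. On $\{\hat m=m\}$ they are also those of the penalized estimator.

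**Theorem 5.** *Assume (1.2) and Hypothesis 3.*

*(1) We have $\mathbb P(\hat m=m)\to1$, $\hat\theta_j-\theta_j=O_P(r_n)$ for $1\le j<m$, and $\hat\gamma_j\to\gamma_j$ in probability for $1\le j\le m$.*

*(2) If also $nh^2\to0$ and $nh/\log^2n\to\infty$, then*

$$
\sqrt T\,(\hat\gamma_j-\gamma_j)\Longrightarrow\mathcal N(0,\sigma_j^2\Gamma_j^{-1}),\qquad j=1,\dots,m,
$$

*jointly, with independent limits.*

**Proof of Theorem 5.** We first bound the discretization errors. Since $xb(x)\le C-cx^2$ and $\sigma$ is bounded, $\sup_t\mathbb EX_t^4<\infty$. Hence

$$
\omega_k=\sup_{t_k\le t\le t_{k+1}}|X_t-X_{t_k}|
$$

satisfies $\mathbb E\omega_k^4\le Ch^2$.

Let $\chi_k(y)$ be the indicator that $X$ visits $y$ during $[t_k,t_{k+1}]$, and let $L^y$ be the local time at $y$. For small $h$, uniformly over $y$ in a compact set, Tanaka's formula gives $\mathbb EL^y_{T+h}\le CT$ and

$$
\mathbb E_yL_h^y\ge\mathbb E_y\Big|\int_0^h\sigma(X_t)\,\mathrm dW_t\Big|-2\,\mathbb E_y\int_0^h|b(X_t)|\,\mathrm dt\ge c\sqrt h.
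$$

The last step uses the Burkholder–Davis–Gundy inequality and $\min_j\sigma_j>0$. By the strong Markov property, $\mathbb E(L^y_{t_{k+2}}-L^y_{t_k})\ge c\sqrt h\,\mathbb E\chi_k(y)$. Summing over $k$ gives

$$
\mathbb E\,h\sum_k\chi_k(y)\le CT\sqrt h. \tag{4.5}
$$

Let $\chi_k$ be the indicator that some threshold is visited during $[t_k,t_{k+1}]$. When $\chi_k=1$, we have $|X_{t_k}|\le C+\omega_k$. Therefore

$$
\mathbb E\,h\sum_k(1+X_{t_k}^2)(\omega_k+\omega_k^2+\chi_k)\le CT\sqrt h. \tag{4.6}
$$

Since $|\bar b_k-b(X_{t_k})|\le C(\omega_k+\chi_k)$, it follows that $\|\bar b-b\|_h^2=O_P(T\sqrt h)$. Theorems 3(3) and 4, with $\eta=1/n$, now yield

$$
E_n^2=O_P(Tr_n),\qquad\|\hat b_{\hat m}-b\|_h^2=o_P(T),\qquad\mathbb P(\hat m\le m)\to1. \tag{4.7}
$$

We next control the design near the thresholds. Let $F$ be the distribution function of $\pi$. Theorem 2.1 of van der Vaart and van Zanten (2005) gives a central limit theorem for local time, uniformly on compact sets, when $F^2(1-F)^2$ is integrable against the scale measure. This condition holds here: in the tails $F(1-F)$ is bounded by a multiple of the density of $\pi$, and the product of that density and the scale density is bounded. In particular,

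$$
\frac1{T\pi(J)}\int_0^T\mathbf 1_J(X_t)\,\mathrm dt\to1
$$

in probability, uniformly over proper subintervals $J$ of a compact set. Applying (4.5) at the endpoints, we obtain for any deterministic sequence of such intervals

$$
h\sum_k\mathbf 1_J(X_{t_k})=(1+o_P(1))\,T\pi(J)+O_P(T\sqrt h). \tag{4.8}
$$

Hence $O_j(\varepsilon_n)\ge cT\varepsilon_n$ with probability tending to one, whenever $\varepsilon_n$ is bounded and $\varepsilon_n/r_n\to\infty$.

First take for $\varepsilon_n$ a constant so small that it is admissible and the $m-1$ windows in (4.4) are disjoint. A function with fewer than $m$ regimes is affine on one of these windows. By (4.4) and (4.7), $\mathbb P(\hat m=m)\to1$.

Next let $\varepsilon_n\to0$ with $\varepsilon_n/r_n\to\infty$. By Theorem 4(2), with probability tending to one each true threshold has an estimated threshold within $4\varepsilon_n$. There are exactly $m-1$ of each, so

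$$
\mathbb P\big(|\hat\theta_j-\theta_j|\le4\varepsilon_n\text{ for all }1\le j<m\big)\to1. \tag{4.9}
$$

Since $\varepsilon_n/r_n$ may diverge arbitrarily slowly, $\hat\theta_j-\theta_j=O_P(r_n)$.

It remains to treat the coefficients. Let $\hat J_j$ be the $j$th estimated regime and $w_k=w(X_{t_k})$. With $\xi_k$ as in (4.3), the normal equations read

$$
\Big(h\sum_kw_kw_k^\top\mathbf 1_{\hat J_j}(X_{t_k})\Big)(\hat\gamma_j-\gamma_j)
=\sum_kw_k\mathbf 1_{\hat J_j}(X_{t_k})\big\{h(\bar b_k-w_k^\top\gamma_j)+\sqrt h\,\xi_k\big\}.
$$

On the event in (4.9), the sets $\hat J_j$ and $J_j$ differ by at most two intervals, each within $4\varepsilon_n$ of a true threshold. By (4.8), their occupation time is $O_P(T\varepsilon_n)$. This has three consequences.

- By (4.6) and the ergodic theorem, the matrix on the left is $T(\Gamma_j+o_P(1))$.
- Since $b=w^\top\gamma_j$ on $J_j$, Eq. (4.6) shows that the drift part of the right side is $O_P(T\varepsilon_n+T\sqrt h)=O_P(T\varepsilon_n)$.
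- By Theorem 3(1), replacing $\hat J_j$ by $J_j$ in the noise part costs $O_P(\sqrt{T\varepsilon_n\log n})=O_P(T\varepsilon_n)$.

Thus

$$
(\Gamma_j+o_P(1))(\hat\gamma_j-\gamma_j)=\frac{M_j}T+O_P(\varepsilon_n),\qquad 
M_j=\sum_kw_k\mathbf 1_{J_j}(X_{t_k})\int_{t_k}^{t_{k+1}}\sigma(X_t)\,\mathrm dW_t.
$$

The $M_j$ are terminal values of mutually orthogonal continuous martingales. By (4.6) and the ergodic theorem, their brackets divided by $T$ converge in probability to $\sigma_j^2\Gamma_j$. The martingale central limit theorem shows that the vectors $M_j/\sqrt T$ converge jointly to independent $\mathcal N(0,\sigma_j^2\Gamma_j)$ vectors. Each $\Gamma_j$ is positive definite, so $\hat\gamma_j$ is consistent. This completes (1).

Under the conditions of (2), $\sqrt T\,r_n\to0$. We may then choose $\varepsilon_n=o(T^{-1/2})$, and (2) follows. $\square$

**Remark 3.** When all $\sigma_j$ are equal, the covariance in Theorem 5(2) is the one given in Theorem 4 of Han and Zhang (2024) for known thresholds. The rate $r_n$ for the thresholds is an upper bound, and we do not claim that it is optimal.

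## 5 Examples and applications

### 5.1 Counterexamples

In both examples the $\xi_k$ are independent uniform signs, so Hypothesis 2 holds with $s=1$.

*Neither monotonicity nor time-homogeneity can be dropped.* Let $Z_0=1/2$ and $Z_{k+1}=Z_k+2^{-k-2}\xi_k$. This is a time-inhomogeneous chain, and each of its kernels is monotone. The state $Z_k$ is an odd multiple of $2^{-k-1}$ and so determines $k$. Hence the same sequence is also a time-homogeneous chain, with a kernel that is not monotone.

Each step exceeds the sum of all later steps up to time $n$. Thus, for $k<n$, we have $Z_k<Z_n$ if $\xi_k=1$ and $Z_k>Z_n$ if $\xi_k=-1$. At $\theta=Z_n$, the sum (1.3) equals the number of positive signs, which has mean $n/2$. If $\mu=0$, a function with two regimes fits the noise exactly, so $\|\hat f_2-\mu\|^2=n$.

*Half-lines cannot be replaced by an arbitrary Vapnik–Chervonenkis class.* Let $Z_0=1$ and $Z_{k+1}=2Z_k+(1+\xi_k)/2$. Hypothesis 1 holds, and the chain descends the binary tree in which $z$ has the children $2z$ and $2z+1$. To each infinite branch, attach the set of vertices at which it turns right.

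These sets form a class of dimension one. Indeed, if some set contains two vertices, then every set containing the deeper vertex also contains the other. Nevertheless, for the set $B$ attached to the realized branch, $\sum_k\mathbf 1_B(Z_k)\xi_k$ has mean $n/2$. Theorem 2 therefore depends on the sets being compatible with the order preserved by the chain.

### 5.2 Applications

Theorem 3 also applies when no threshold model is true. Assume Hypothesis 1, let $\varphi:S\to[0,1]$ be nondecreasing, and take $Y_k=\varphi(Z_{k+1})$ and $\mu_k=P\varphi(Z_k)$. Hoeffding's lemma gives Hypothesis 2 with $s=1/2$.

The function $P\varphi$ is nondecreasing with values in $[0,1]$, so rounding it to $m$ levels gives $\Delta_m^2\le n/m^2$. Use $\lambda=8\kappa^2$ and $m=\lceil(n/\lambda)^{1/3}\rceil$ in Theorem 3(3). If $\log(n/\eta)\le n$, then with probability at least $1-\eta$,

$$
\frac1n\sum_k\big(\hat f_{\hat m}(Z_k)-P\varphi(Z_k)\big)^2\le C\Big(\frac{\log(n/\eta)}n\Big)^{2/3}.
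$$

In particular, for each fixed $y$, the transition probability $\mathbb P_x(X_h>y)$ can be estimated along one path at this rate. The bound is uniform over all well-posed scalar diffusions and all mesh sizes.

For interest rates, Chapman and Pearson (2000) show by simulation that estimators can suggest a nonlinear drift in persistent data with a linear drift. Theorem 4(3) gives a finite-sample guarantee against this error for threshold least squares. With a penalty that is a sufficiently large multiple of $\bar\sigma^2\log(n/\eta)$, a spurious regime is selected with probability at most $\eta$. This holds for every speed of mean reversion, including zero, and for every volatility function bounded by $\bar\sigma$ for which the equation is well posed.

## 6 Discussion

For time-homogeneous monotone chains with sub-Gaussian errors, searching over thresholds obeys the same error bounds as in fixed-design regression, up to absolute constants. We used ergodicity only in Theorem 5, to turn the random occupation times and discretization error into deterministic rates and a limit law.

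The results have several limits. The absolute constants produced by the proofs are large, so they give the order of a valid penalty but not a practical calibration. The finite-sample penalty needs an upper bound on the noise level. The loss is measured at the observed states, and nothing is asserted about regions that the path does not visit. We have also treated only the discrete contrast, not its continuous-record version.

Two questions seem natural. One is to find the best constants in Theorems 2 and 3. The other is to decide which threshold autoregressions with a non-monotone regression function satisfy an analogue of Theorem 1.
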